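\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Local Doubly Exponential Stabilization of Unknown Nonlinear Volterra Hyperbolic PDEs by Boundary Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a hyperbolic PDE driven by a spatial Volterra series whose kernels are unknown and bounded by $n!D_f/\rho_f^{n-1}$. The existing adaptive theorem for this class measures the full state, needs initial estimates close to the true kernels, presupposes that solutions exist, and gives no rate. We construct a controller that measures one boundary value, needs no initial estimate, and is tuned from $D_f$ alone. For every plant in the class and every initial state of $L^2$ norm at most $\rho_fe^{-C(1+\sqrt{D_f})}$, with $C$ absolute, the closed loop has a unique global solution. State and input decay doubly exponentially, uniformly over the class. The controller probes the plant with the autocorrelation of its output and solves two convex least-squares problems per cycle, but no kernel PDE. Under small disturbances, noise and solver errors, the loop is locally exponentially input-to-state stable. For large $D_f$, the order $\sqrt{D_f}$ in the exponent of the radius cannot be improved even when the plant is known. On a larger, nonanalytic class, which our theorem also covers, no deterministic controller guarantees faster than doubly exponential decay.
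\end{abstract}

%==============================================================
\section{Introduction}
%==============================================================

Adaptive control is meant for plants of which no good model is available. This paper solves the local stabilization problem in that setting for boundary-controlled hyperbolic PDEs with Volterra nonlinearities. With known kernels and no linear term, these plants can be feedback linearized \cite{HV1}, and the linearizing law can be truncated \cite{HV2} or replaced by a neural operator \cite{HV3}.

The closest earlier work is that of Krstic \cite{K26}, who treats unknown kernels with a passive identifier and full-state measurement. Theorem~1 of \cite{K26} gives Lyapunov stability and asymptotic regulation provided that
\begin{equation}\label{eq:old}
\|u(\cdot,0)\|^2+\|\hat u(\cdot,0)\|^2+\sum_{n=1}^N\|f_n-\hat f_n(0)\|^2\le\bar\Pi^2
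\end{equation}
for a sufficiently small $\bar\Pi$. Here $\hat u$ is an observer state and $\hat f_n$ estimates the kernel $f_n$. The first $N$ kernels must therefore be nearly known at the outset. The theorem is a priori and has no convergence rate. Its neural-operator version also assumes that the estimates remain uniformly Lipschitz.

Two difficulties stand in the way of removing the parameter error from \eqref{eq:old}. First, the plant may blow up, so learning must take place while the state is small. An update law that is quadratic in the state, as in \cite{K26}, is slowest exactly there. Second, the class is not compact. It contains $f_1=D_f\cos\omega(x-\xi)$ for every $\omega$, so no frequency band for an identification experiment can be fixed in advance. We meet both difficulties by playing the tapered autocorrelation of the measured output back into the plant. This probe scales with the output and excites the frequencies present in it. We prove that these are the only frequencies at which the model has to be accurate.

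For linear hyperbolic plants with unknown functional coefficients, adaptive designs with asymptotic regulation are given in \cite{BK14,AA19,LBSK}. In particular, Bernard and Krstic \cite{BK14} use the same measurement as we do, and the idea of estimating an input--output parametrization by functions of one variable is taken from them. Batch least squares yields exponential regulation when finitely many parameters are unknown \cite{KK18,WK23}. Miller \cite{M17} showed, for finite-dimensional discrete-time plants, that a scale-invariant estimator gives exponential stability and a linear noise gain. Other classical ingredients are state-dependent excitation \cite{KS86}, alternating estimation and control phases \cite{M03}, predictor parametrizations \cite{GS84}, and experiments designed for the intended use of the model \cite{GL86}. That a higher-order remainder permits superexponential decay is observed for known plants in \cite{HV2}. Our new ingredients are the probe and the estimate showing that it suffices on a noncompact class.

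We make four contributions. (i) We prove well-posedness and doubly exponential decay under output feedback, on a ball of initial states common to all plants in the class (Theorem~\ref{thm:main}). (ii) We prove local input-to-state stability with a linear gain for any sufficiently accurate least-squares solver, with no regularity hypothesis on the estimates (Theorem~\ref{thm:robust}). (iii) We give a variant that needs no prior bounds, at the price of a smaller ball (Corollary~\ref{cor:universal}). (iv) We show that the radius is optimal up to the constant in its exponent for large $D_f$, and that the doubly exponential form of the decay is optimal on an enlarged class (Theorem~\ref{thm:limits}).

Our controller is not that of \cite{K26}. It is periodic and does not estimate the kernels $f_n$. We claim no parameter convergence, and nothing new about the closed loop of \cite{K26}.

\emph{Notation.} We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_I$ for the $L^2$ norm on an interval $I$. Let $I_j:=(j,j+1)$. Functions of one variable are extended by zero, $*$ is convolution on $\mathbb R$, $\delta$ is the Dirac mass, and $\mathcal F\phi(\omega):=\int\phi(t)e^{-i\omega t}dt$. If $\kappa$ is supported in an interval of length one, then $\|\kappa\|_{L^1}\le\|\kappa\|$, so both $\|\kappa*\phi\|$ and $\|\kappa*\phi\|_\infty$ are at most $\|\kappa\|\|\phi\|$. Hats denote estimates.

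Sections~\ref{sec:plant}--\ref{sec:results} present the plant, the controller and the results. Sections~\ref{sec:io}--\ref{sec:closing} prove stability, Section~\ref{sec:limits} proves the lower bounds, and Section~\ref{sec:conclusions} concludes.

%==============================================================
\section{Plant and Standing Assumptions}\label{sec:plant}
%==============================================================

For $x\in(0,1)$ and $t>0$, consider
\begin{gather}
u_t=u_x+F[u]+q,\qquad u(1,t)=U(t),\qquad y(t)=u(0,t)+\nu(t),\label{eq:plant}\\
F[u](x)=\sum_{n\ge1}\int_{0\le\xi_n\le\dots\le\xi_1\le x}f_n(x,\xi)\prod_{i=1}^nu(\xi_i)\,d\xi,\label{eq:series}
\end{gather}
with $u(\cdot,0)=u_0\in L^2(0,1)$. Only $y$ is measured. The disturbance $q\in L^1_{\rm loc}([0,\infty);L^2(0,1))$ and the noise $\nu\in L^2_{\rm loc}[0,\infty)$ are zero unless stated otherwise. The plant class of \cite{K26} is the following.

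\begin{assumption}[Factorial bounds]\label{as:series}
$F$ is given by \eqref{eq:series}, and $\|f_n\|_\infty\le n!D_f/\rho_f^{n-1}$ for all $n\ge1$, where $D_f,\rho_f>0$.
\end{assumption}

Our stability proofs need less. Write $(F_1u)(x):=\int_0^xf_1(x,\xi)u(\xi)\,d\xi$.

\begin{assumption}[Quadratic remainder]\label{as:quad}
$F[u]=F_1u+R[u]$, where $\|f_1\|_\infty\le D_f$, the map $R$ is Lipschitz from the ball $\|u\|\le\rho_f/2$ into $L^2(0,1)$, and $\|R[u]\|\le(2D_f/\rho_f)\|u\|^2$ on that ball.
\end{assumption}

Assumption~\ref{as:series} implies Assumption~\ref{as:quad}. Indeed, the integral of a symmetric function over the simplex is $1/n!$ times its integral over the cube. Hence, on the ball, the $n$-th term of \eqref{eq:series} is bounded pointwise by $D_f\rho_f(\|u\|/\rho_f)^n$ and has Lipschitz constant at most $nD_f2^{1-n}$. Now sum over $n\ge2$.

A \emph{solution} on $[0,T]$ is a function $u\in C([0,T];L^2(0,1))$ that satisfies, with $Q=F[u]+q$,
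\begin{equation}\label{eq:mild}
u(x,t)=b(x+t)+\int_{(x+t-1)_+}^tQ(x+t-\tau,\tau)\,d\tau .
\end{equation}
Here $b(s):=u_0(s)$ for $s<1$ and $b(s):=U(s-1)$ for $s>1$. The same formula defines the trace $u(0,\cdot)$. By Minkowski's inequality,
\begin{equation}\label{eq:transport}
\max\{\|u(\cdot,t)\|,\|u(0,\cdot)\|_{(0,t)}\}\le\|u_0\|+\|U\|_{(0,t)}+\int_0^t\|Q(\cdot,\tau)\|\,d\tau .
\end{equation}
When $F$ is globally Lipschitz, Picard iteration therefore gives a unique solution for every $U\in L^2(0,T)$.

%==============================================================
\section{Adaptive Controller}\label{sec:design}
%==============================================================

The controller has one parameter, $B\ge2$. It works in cycles of length $6$ and keeps no memory between them. We describe the cycle $[0,6)$; the others are its translates.

\subsection{Probe}
Set $U=0$ on $[0,1)$ and record $z:=\one_{I_0}y$. Let
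\begin{equation}\label{eq:probe}
a:=\|z\|,\qquad r(s):=\int z(\sigma)z(\sigma+s)\,d\sigma,\qquad p(s):=\one_{I_0}(s)\frac{(1-s)\,r(s)}{a},
\end{equation}
with $p:=0$ if $a=0$. Note that $|p|\le a$. Apply $U(t)=p(t-1)$ on $[1,2)$ and $U=0$ on $[2,5)$. Put $v:=p(\cdot-2)$.

\subsection{Identifier}
At $t=5$, choose $\hat\theta$ and $\hat\alpha$ to minimize, respectively,
\begin{align}
\mathcal J_1(\vartheta)&:=\|y+\vartheta*y-v\|_{(1,4)},&&\vartheta\in L^2(I_0),\ \|\vartheta\|\le B,\label{eq:ls1}\\
\mathcal J_2(\beta)&:=\|y-\beta*y\|_{(4,5)},&&\beta\in L^2(I_1),\ \|\beta\|\le B.\label{eq:ls2}
\end{align}
Both costs are continuous and convex on a closed ball of a Hilbert space, so minimizers exist. We take those of least norm.

\subsection{Control law}
Predict the output on $I_5$ and cancel its effect:
\begin{equation}\label{eq:law}
\hat\zeta:=\one_{I_5}(\hat\alpha*y),\qquad U(t):=(\hat\theta*\hat\zeta)(t+1),\quad t\in[5,6).
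\end{equation}
The prediction uses $y$ only on $(3,5)$. Thus the input on each $I_j$ is determined by measurements taken before time $j$.

\subsection{Approximate implementation}
Let $\varepsilon\in[0,1]$. An \emph{$\varepsilon$-accurate solver} is any map from the record $y|_{(0,5)}$ to a pair $(\hat\theta,\hat\alpha)$ in the two balls whose costs exceed the minima in \eqref{eq:ls1}--\eqref{eq:ls2} by at most $\varepsilon\|y\|_{(0,5)}$. A trained neural operator qualifies if it meets this tolerance.

A solver with a fixed number of steps always exists. For a convex cost with $L$-Lipschitz gradient, $N$ projected-gradient steps of size $1/L$ from zero leave an excess cost of at most $L\|\text{minimizer}\|^2/(2N)$ \cite[Theorem~10.21]{Beck}. For $\frac12\mathcal J_i^2$ we may take $L=\|y\|_{(0,5)}^2$. Hence $N\ge B^2/\varepsilon^2$ steps are $\varepsilon$-accurate for every nonzero record. For the zero record, return zero.

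%==============================================================
\section{Main Results}\label{sec:results}
%==============================================================

We measure the closed loop in cycle $k=0,1,\dots$ by
\[
E_k:=\sup_{6k\le t\le6k+6}\|u(\cdot,t)\|+\sup_{6k\le t<6k+6}|U(t)|+\|y\|_{(6k,6k+6)} .
\]
The last term bounds the record stored by the controller. The estimates have norm at most $B$ by construction. Let
\[
B_0:=2e^{11\sqrt{D_f}} .
\]

\begin{theorem}[Well-posedness and uniform doubly exponential stability]\label{thm:main}
There is an absolute constant $m_0$ with the following property. Let Assumption~\ref{as:series}, or only Assumption~\ref{as:quad}, hold. Let $B\ge B_0$ and $M:=B^{m_0}$. If
\begin{equation}\label{eq:basin}
\|u_0\|\le\rho_f/M,
\end{equation}
then the closed loop \eqref{eq:plant}, \eqref{eq:probe}--\eqref{eq:law} has a unique solution on $[0,\infty)$, and
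\begin{equation}\label{eq:main}
E_k\le M\|u_0\|\exp\bigl(-(3/2)^k\bigr),\qquad k\ge0 .
\end{equation}
If $R=0$, then \eqref{eq:basin} is not needed, and $u$ and $U$ vanish for $t\ge6$.
\end{theorem}

For $B=B_0$ the radius in \eqref{eq:basin} is at least $\rho_fe^{-C(1+\sqrt{D_f})}$ with $C=11m_0$. Under Assumption~\ref{as:series}, \eqref{eq:mild} gives $\|u(\cdot,t)\|_\infty\le\sup_{[t-1,t]}(|U|+2D_f\|u\|)$ for $t\ge1$. The state then also decays doubly exponentially in the sup norm.

\begin{theorem}[Approximate solvers, disturbances and noise]\label{thm:robust}
Let the plant, $B$ and $M$ be as in Theorem~\ref{thm:main}, and use an $\varepsilon$-accurate solver with $\varepsilon\le1/M$. Put
\[
w_k:=\int_{6k}^{6k+6}\|q(\cdot,t)\|\,dt+\|\nu\|_{(6k,6k+6)} .
\]
If \eqref{eq:basin} holds and $\sup_kw_k\le\rho_f/M^2$, then the closed loop has a unique solution on $[0,\infty)$, and
\begin{equation}\label{eq:iss}
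E_k\le M\Bigl(2^{-k}\|u_0\|+\sum_{j=0}^k2^{j-k}w_j\Bigr),\qquad k\ge0 .
\end{equation}
If $R=0$, no smallness of $u_0$ or $w_k$ is needed.
\end{theorem}

\begin{corollary}[No prior bounds]\label{cor:universal}
Use exact minimizers with $B=2^{k+1}$ in cycle $k$. For every $D_f>0$ there are $M'$ and $k_0$ such that, under Assumption~\ref{as:quad} and for $\|u_0\|\le\rho_f/M'$, the closed loop has a unique global solution and $E_k\le M'\|u_0\|\exp(-(3/2)^{k-k_0})$ for all $k\ge0$.
\end{corollary}

The last theorem concerns arbitrary controllers. Fix $u_0$, $D_f$ and $\rho_f$. A \emph{causal strategy} assigns to each plant satisfying Assumption~\ref{as:quad} an input and a corresponding global solution with $\|u(\cdot,t)\|\le\rho_f/2$, subject to one rule. If the trajectory assigned to $F$ also solves the equation of $F'$ on $[0,T]$, then the trajectories assigned to $F$ and $F'$ agree on $[0,T]$. Every deterministic causal controller defines such a strategy, even with full-state measurement, if its closed-loop solutions are global, stay in that ball, and are unique on each $[0,T]$.

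\begin{theorem}[Limits on basin and rate]\label{thm:limits}
\leavevmode
\begin{enumerate}
\item[(a)] Let $D_f\ge1024$. Take $f_1=D_f$, $f_2=2D_f/\rho_f$ and $f_n=0$ for $n\ge3$, which satisfy Assumption~\ref{as:series}. For the constant initial state $u_0=\rho_f2^{7-\sqrt{D_f}/4}$, there is no input $U\in L^2(0,\frac12)$ for which a solution exists on $[0,\frac12]$.
\item[(b)] Suppose $\int_0^{1/2}|u_0|>0$. There is $C=C(u_0,D_f,\rho_f)$ such that, for every causal strategy, some plant satisfying Assumption~\ref{as:quad} with $f_1=0$ has
\[
\|u(\cdot,t)\|\ge\rho_f\exp(-C\,49^t),\qquad t\ge0 .
\]
\end{enumerate}
\end{theorem}

Let $\rho^*$ be the supremum of the radii of $L^2$ balls from which one controller regulates all plants satisfying Assumption~\ref{as:series}. By Theorems~\ref{thm:main} and~\ref{thm:limits}(a), $\ln(\rho_f/\rho^*)$ lies between two positive absolute multiples of $\sqrt{D_f}$ when $D_f\ge1024$. This remains true if the controller is given the plant and the state.

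%==============================================================
\section{Input--Output Form of the Linear Part}\label{sec:io}
%==============================================================

Let $\mu:=\sqrt{D_f}$. We first study
\begin{equation}\label{eq:linear}
u_t=u_x+F_1u+Q,\qquad u(1,t)=U(t),
\end{equation}
with an arbitrary source $Q\in L^1_{\rm loc}([0,\infty);L^2(0,1))$.

\begin{lemma}[Growth bound]\label{lem:growth}
Solutions of \eqref{eq:linear} satisfy \eqref{eq:transport} with the right side multiplied by $e^{\mu(1+2t)}$.
\end{lemma}

\begin{proof}
The weight $e^{-\mu(x+t)}$ is constant along characteristics. So $e^{-\mu(x+t)}u$ solves \eqref{eq:linear} with data of no larger norm and with kernel $e^{-\mu(x-\xi)}f_1(x,\xi)$. By Young's inequality, this kernel has operator norm at most $D_f/\mu=\mu$. Now \eqref{eq:transport} and Gronwall's inequality give the factor $e^{\mu t}$. Removing the weight costs at most $e^{\mu(1+t)}$.
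\end{proof}

The next lemma is the inverse backstepping transformation of \cite{KS08}, written in terms of the output. We prove it because $f_1$ is only bounded and we need the constants.

\begin{lemma}[Convolution model]\label{lem:io}
There are a bounded kernel $\ell$ and functions $\theta,g\in L^2(I_0)$, $\alpha\in L^2(I_1)$, depending only on $f_1$, such that $\|\theta\|,\|g\|,\|\alpha\|\le B_0$ and
\begin{equation}\label{eq:bezout}
(\delta+g)*(\delta+\theta)=\delta-\alpha .
\end{equation}
Every solution of \eqref{eq:linear} with $Q=0$ and output $y=u(0,\cdot)$ satisfies
\begin{align}
u(x,t)&=y(x+t)+\int_0^x\ell(x,\tau)\,y(x+t-\tau)\,d\tau,\label{eq:flat}\\
y+\theta*y&=U(\cdot-1)\quad\text{on }(1,\infty).\label{eq:arx}
\end{align}
\end{lemma}

\begin{proof}
On $0\le\tau\le x\le1$, solve
\[
\ell(x,\tau)=-\int_\tau^xH(\sigma,\tau)\,d\sigma,\qquad
H(\sigma,\tau):=f_1(\sigma,\sigma-\tau)+\int_0^\tau f_1(\sigma,\sigma-\eta)\,\ell(\sigma-\eta,\tau-\eta)\,d\eta
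\]
by successive approximations. By induction, the $n$-th term of the series is at most $D_f^nx^n\tau^{n-1}/(n!(n-1)!)$ in modulus. Hence $|\ell|\le D_fe^{2\mu}\le e^{3\mu}$. Put $\theta:=\ell(1,\cdot)$.

Given $u_0$ and $U$, define $y$ on $I_0$ by \eqref{eq:flat} at $t=0$, and on $(1,\infty)$ by \eqref{eq:arx}. Both are Volterra equations of the second kind with bounded kernels, so they are uniquely solvable in $L^2_{\rm loc}$. Define $u$ by \eqref{eq:flat}. Fubini's theorem gives
\[
(F_1u)(\sigma,s-\sigma)=\int_0^\sigma H(\sigma,\tau)\,y(s-\tau)\,d\tau .
\]
Integrating over $\sigma\in(0,x)$, we obtain
\[
u(x,s-x)=y(s)-\int_0^x(F_1u)(\sigma,s-\sigma)\,d\sigma,\qquad 0\le x\le\min\{1,s\}.
\]
Subtracting the same identity at $x=\min\{1,s\}$ yields \eqref{eq:mild} with source $F_1u$. So $u$ is the unique solution, and $y$ is its trace.

Now take $u_0=0$ and $U=-\theta$. Then $y=0$ on $I_0$, and $g:=\one_{I_0}\,y(\cdot+1)$ satisfies $g+\theta+g*\theta=0$ on $I_0$. Lemma~\ref{lem:growth} gives $\|g\|\le e^{5\mu}\|\theta\|\le e^{8\mu}$. Thus \eqref{eq:bezout} holds with $\alpha:=-\one_{I_1}(g*\theta)$, and $\|\alpha\|\le e^{11\mu}$.
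\end{proof}

We record one consequence. Suppose $\phi+\theta*\phi=\psi$ on $I_j$, and write $\phi_j:=\one_{I_j}\phi$ and $\psi_j:=\one_{I_j}\psi$. Then $(\delta+\theta)*\phi_j=\psi_j-\one_{I_j}(\theta*\phi_{j-1})$ on $(-\infty,j+1)$. Convolve with $\delta+g$. Since $\alpha*\phi_j$ vanishes on that half-line, \eqref{eq:bezout} gives
\begin{equation}\label{eq:step}
\phi_j=\one_{I_j}\Bigl[(\delta+g)*\bigl(\psi_j-\one_{I_j}(\theta*\phi_{j-1})\bigr)\Bigr].
\end{equation}

%==============================================================
\section{Spectral Bounds for the Probe}\label{sec:probe}
%==============================================================

By \eqref{eq:step}, later outputs arise from earlier signals through convolutions and restrictions to intervals. We need a spectral bound that survives both operations. For $\phi\in L^1(\mathbb R)$, let
\[
\phi^\sharp(\omega):=\sup_I\Bigl|\int_I\phi(t)e^{-i\omega t}\,dt\Bigr|,
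\]
where $I$ ranges over all intervals. This is Carleson's maximal function, of which we use only elementary properties. It is subadditive and unchanged by translating $\phi$, and
\begin{equation}\label{eq:rules}
|\mathcal F\phi|\le\phi^\sharp\le\|\phi\|_{L^1},\qquad(\one_I\phi)^\sharp\le\phi^\sharp,\qquad(\kappa*\phi)^\sharp\le\|\kappa\|_{L^1}\phi^\sharp .
\end{equation}
We compare it with Bartlett's smoothed periodogram \cite{Bart} of $z$,
\[
W(\omega):=\int_{-1}^1(1-|s|)\,r(s)\,e^{-i\omega s}\,ds .
\]

\begin{lemma}[Envelope and excitation]\label{lem:probe}
We have $W\ge0$. For every $\kappa\in L^2$ supported in an interval of length one,
\begin{gather}
(\kappa*z)^\sharp\le4\|\kappa\|\sqrt W,\qquad p^\sharp\le4\sqrt W,\label{eq:envelope}\\
\frac1{2\pi}\int|\mathcal F\kappa|^2\,W\,d\omega\le2a\,\|\kappa\|\,\|\kappa*p\| .\label{eq:excite}
\end{gather}
\end{lemma}

\begin{proof}
The case $a=0$ is trivial. Fix $\omega$ and let $Z(c):=\int_{-\infty}^cz(s)e^{-i\omega s}ds$. For $s,s'\in I_0$, the points $c\in I_0$ that do not separate $s$ from $s'$ have measure $1-|s-s'|$. Expanding the squares therefore gives
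\[
W=\int_0^1\bigl(|Z(c)|^2+|Z(1)-Z(c)|^2\bigr)\,dc .
\]
Hence $W\ge0$, $\|Z\|_{I_0}^2\le W$ and $|Z(1)|^2\le2W$. Since $Z=0$ to the left of $0$ and $Z=Z(1)$ to the right of $1$, we have $\|Z\|_I^2\le3W$ on every interval $I$ of length one. Now
\[
\int_{c_1}^{c_2}(\kappa*z)(t)e^{-i\omega t}dt=\int\kappa(\tau)e^{-i\omega\tau}\bigl(Z(c_2-\tau)-Z(c_1-\tau)\bigr)d\tau .
\]
Cauchy--Schwarz bounds this by $2\sqrt{3W}\|\kappa\|$, which proves the first part of \eqref{eq:envelope}.

Taking $\kappa=z(-\,\cdot)$ gives $r^\sharp\le4a\sqrt W$. Since $ap=\int_0^1\one_{(0,c)}r\,dc$, we have $ap^\sharp\le r^\sharp$, which proves the second part.

Finally, $r$ is real and even, so $W=2a\operatorname{Re}\mathcal Fp\le2a|\mathcal Fp|$. Cauchy--Schwarz and Plancherel's theorem give \eqref{eq:excite}.
\end{proof}

%==============================================================
\section{Estimates over One Cycle}\label{sec:cycle}
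%==============================================================

From now on $B\ge B_0$, and $X\lesssim Y$ means $X\le B^mY$ for an absolute constant $m$. Numerical factors are absorbed because $B\ge2$. So is the factor in Lemma~\ref{lem:growth} for $t\le6$.

\begin{lemma}[Linear cycle]\label{lem:cycle}
Apply the controller, with an $\varepsilon$-accurate solver, to \eqref{eq:linear} with measurement $y=u(0,\cdot)+\nu$. Put
\[
d:=\int_0^6\|Q(\cdot,t)\|\,dt+\|\nu\|_{(0,6)},\qquad\Delta:=d+\varepsilon\|u_0\| .
\]
Then
\begin{align}
E_0&\lesssim\|u_0\|+d,\label{eq:peak}\\
\|u(\cdot,6)\|&\lesssim\sqrt{\|u_0\|\Delta}+\Delta .\label{eq:end}
\end{align}
The bound \eqref{eq:peak} holds for any estimates of norm at most $B$, accurate or not.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:growth} gives $a\lesssim\|u_0\|+d$. Since $|p|\le a$, it then gives $\|y\|_{(0,5)}\lesssim\|u_0\|+d$. On $[5,6)$ we have $|U|\le B^2\|y\|_{(0,5)}$. A third application proves \eqref{eq:peak}.

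Let $\bar y$ be the noise-free output of \eqref{eq:linear} with $Q=0$, initial state $u_0$, and input $p(\cdot-1)$ for all times. Here $p$ is the probe actually applied. By \eqref{eq:arx} and \eqref{eq:bezout}, and because $v$ vanishes outside $I_2$,
\begin{equation}\label{eq:nominal}
\bar y+\theta*\bar y=v\ \text{ on }(1,\infty),\qquad\bar y-\alpha*\bar y=0\ \text{ on }(4,\infty).
\end{equation}
Put $\eta:=\one_{(0,5)}(y-\bar y)$, $\zeta:=\one_{I_5}\bar y$ and $\tilde\theta:=\theta-\hat\theta$. Lemma~\ref{lem:growth} gives $\|\eta\|\lesssim d$.

The functions $\theta$ and $\alpha$ are feasible in \eqref{eq:ls1}--\eqref{eq:ls2}, and by \eqref{eq:nominal} their costs are at most $(1+B)\|\eta\|$. The solver tolerance is $\varepsilon\|y\|_{(0,5)}\lesssim\Delta$. Therefore
\begin{equation}\label{eq:residual}
\mathcal J_1(\hat\theta)+\mathcal J_2(\hat\alpha)\lesssim\Delta .
\end{equation}

\emph{Step 1: the model is accurate on the probe.} On $(1,4)$,
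\[
\tilde\theta*\bar y=(\eta+\hat\theta*\eta)-(y+\hat\theta*y-v),
\]
so $\|\tilde\theta*\bar y\|_{(1,4)}\lesssim\Delta$. Convolutions commute, so \eqref{eq:nominal} gives
\[
\tilde\theta*v=(\delta+\theta)*(\tilde\theta*\bar y)\quad\text{on }(2,4).
\]
The right side involves $\tilde\theta*\bar y$ only on $(1,4)$, and $\tilde\theta*v$ is supported in $[2,4]$. Hence
\begin{equation}\label{eq:onprobe}
\|\tilde\theta*p\|=\|\tilde\theta*v\|\lesssim\Delta .
\end{equation}

\emph{Step 2: the model is accurate on the signal to be cancelled.} Write $\bar y_j:=\one_{I_j}\bar y$. Since $\bar y_0=z-\one_{I_0}\eta$, \eqref{eq:rules} and \eqref{eq:envelope} give
\[
(\theta*\bar y_0)^\sharp\le4B\sqrt W+B\|\eta\| .
\]
For $j\ge1$, \eqref{eq:step}, \eqref{eq:rules} and \eqref{eq:envelope} give
\[
\bar y_j^\sharp\le(1+B)\bigl(4\sqrt W+(\theta*\bar y_{j-1})^\sharp\bigr),\qquad(\theta*\bar y_j)^\sharp\le B\,\bar y_j^\sharp .
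\]
After five steps, $|\mathcal F\zeta|\le\bar y_5^\sharp\lesssim\sqrt W+d$ at every frequency. By Plancherel's theorem, \eqref{eq:excite}, \eqref{eq:onprobe} and $\|\tilde\theta\|\le2B$,
\begin{equation}\label{eq:onzeta}
\|\tilde\theta*\zeta\|^2\lesssim a\|\tilde\theta\|\,\|\tilde\theta*p\|+d^2\|\tilde\theta\|^2\lesssim a\Delta+\Delta^2 .
\end{equation}

\emph{Step 3: the prediction is accurate.} Let $\chi:=\bar y-\hat\alpha*\bar y$. On $I_4$ we have $\chi=(y-\hat\alpha*y)-(\eta-\hat\alpha*\eta)$, so $\|\chi\|_{I_4}\lesssim\Delta$ by \eqref{eq:residual}. Since $\bar y+\theta*\bar y=0$ on $(3,\infty)$,
\[
\chi+\theta*\chi=(\delta-\hat\alpha)*(\bar y+\theta*\bar y)=0\quad\text{on }I_5 .
\]
By \eqref{eq:step}, $\|\chi\|_{I_5}\le B(1+B)\|\chi\|_{I_4}$. On $I_5$ we have $\hat\zeta-\zeta=\hat\alpha*\eta-\chi$, and hence
\begin{equation}\label{eq:predict}
\|\hat\zeta-\zeta\|\lesssim\Delta .
\end{equation}

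\emph{Step 4: comparison with an exact null control.} Let $U^\star$ equal $U$ on $[0,5)$, equal $(\theta*\zeta)(\cdot+1)$ on $[5,6)$, and vanish afterwards. Let $u^\star$ solve \eqref{eq:linear} with $Q=0$, initial state $u_0$ and input $U^\star$.

The function $\one_{(0,6)}\bar y$ satisfies \eqref{eq:arx} with input $U^\star$. On $(1,6)$ this is \eqref{eq:nominal}, on $I_6$ both sides equal $\theta*\zeta$, and beyond $7$ both sides vanish. The output on $I_0$ depends only on $u_0$, so this function is the output of $u^\star$. By \eqref{eq:flat}, $u^\star(\cdot,6)=0$.

On $I_5$,
\[
U-U^\star=\bigl(\hat\theta*(\hat\zeta-\zeta)-\tilde\theta*\zeta\bigr)(\cdot+1).
\]
Apply Lemma~\ref{lem:growth} to $u-u^\star$ and use \eqref{eq:onzeta}--\eqref{eq:predict}. This gives $\|u(\cdot,6)\|\lesssim\sqrt{a\Delta}+\Delta$. Since $a\lesssim\|u_0\|+\Delta$, \eqref{eq:end} follows.
\end{proof}

We now return to the nonlinear plant and write $X_k:=\|u(\cdot,6k)\|$.

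\begin{lemma}[Nonlinear cycle]\label{lem:nonlinear}
There is an absolute integer $m\ge1$ such that the following holds with $K:=B^m$. Let Assumption~\ref{as:quad} hold, let the solver be $\varepsilon$-accurate, and let $X_k+w_k\le\rho_f/K$. Then the closed loop has a unique solution on $[6k,6k+6]$, and
\begin{align}
E_k&\le K(X_k+w_k),\label{eq:npeak}\\
X_{k+1}&\le K\Bigl((\varepsilon+X_k/\rho_f)^{1/2}X_k+\sqrt{X_kw_k}+w_k\Bigr).\label{eq:nend}
\end{align}
Existence, uniqueness and \eqref{eq:npeak} hold for any solver returning estimates of norm at most $B$.
\end{lemma}

\begin{proof}
Take $k=0$. Let $K_0\ge1$ be the factor implicit in \eqref{eq:peak}, and set $\varrho:=\rho_f/(12BK_0)$. Replace $R$ by $R\circ\pi$, where $\pi$ is the projection onto the $L^2$ ball of radius $\varrho$. The modified nonlinearity is globally Lipschitz, and the input on each $I_j$ is fixed at time $j$. So the modified loop has a unique solution on $[0,6]$, with $E_0<\infty$.

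Apply Lemma~\ref{lem:cycle} with $Q=q+R[\pi u]$. Since $2D_f\le B$,
\begin{equation}\label{eq:dbound}
d\le w_0+\frac{6B}{\rho_f}\min\{\varrho,E_0\}^2\le w_0+\frac{E_0}{2K_0}.
\end{equation}
Thus \eqref{eq:peak} gives $E_0\le2K_0(X_0+w_0)$. If $K>24BK_0^2$, this is less than $\varrho$, so the projection is never active and we have solved the original loop. Any other solution of the original loop solves the modified one until its norm reaches $\varrho$. It therefore coincides with ours.

Because $w_0\le\rho_f$, the first inequality in \eqref{eq:dbound} now gives $d\lesssim w_0+X_0^2/\rho_f$. Hence $\Delta\lesssim w_0+(\varepsilon+X_0/\rho_f)X_0$. Insert this in \eqref{eq:end}, use $\varepsilon+X_0/\rho_f\le2$, and take $m$ large enough.
\end{proof}

%==============================================================
\section{Completing the Stability Proofs}\label{sec:closing}
%==============================================================

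Set $m_0:=8m$, so that $M=K^8\ge32K^3$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\varepsilon=w_k=0$. Let $Y_k:=K^2X_k/\rho_f$, so that $Y_0\le1/e$. As long as $Y_k\le1$, Lemma~\ref{lem:nonlinear} applies and \eqref{eq:nend} reads $Y_{k+1}\le Y_k^{3/2}$. By induction, the solution is global and unique, and
\[
X_k\le X_0\exp\bigl(1-(3/2)^k\bigr).
\]
Now \eqref{eq:npeak} gives \eqref{eq:main}.

If $R=0$, Assumption~\ref{as:quad} holds for every $\rho_f$. Neither the controller nor $M$ depends on $\rho_f$, so \eqref{eq:basin} is no restriction. Moreover \eqref{eq:end} with $\Delta=0$ gives $X_1=0$, whence $E_k=0$ for $k\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Suppose $X_k\le\rho_f/M$. Then Lemma~\ref{lem:nonlinear} applies, and
\[
K(\varepsilon+X_k/\rho_f)^{1/2}\le K\sqrt{2/M}\le\tfrac14,\qquad K\sqrt{X_kw_k}\le\tfrac14X_k+K^2w_k .
\]
Hence $X_{k+1}\le\frac12X_k+2K^2w_k\le\rho_f/M$. By induction, the solution is global and unique, and
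\[
X_k\le2^{-k}X_0+4K^2\sum_{j<k}2^{j-k}w_j .
\]
Now \eqref{eq:npeak} gives \eqref{eq:iss}. If $R=0$, take $\rho_f$ as large as needed on each finite horizon.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Let $k_0$ be the first index with $2^{k_0+1}\ge B_0$. For $k<k_0$ the estimates have norm at most $B_0$. The last assertion of Lemma~\ref{lem:nonlinear} then gives $X_{k+1}\le E_k\le B_0^{m(k+1)}\|u_0\|$ for these $k$, provided $\|u_0\|\le\rho_fB_0^{-mk_0}$.

For $k\ge k_0$, put $K_k:=2^{m(k+1)}$ and $Y_k:=2^{4m}K_k^2X_k/\rho_f$. As long as $Y_k\le1$, Lemma~\ref{lem:nonlinear} gives $E_k\le\rho_fY_k$ and
\[
Y_{k+1}\le2^{6m}K_k^3(X_k/\rho_f)^{3/2}=Y_k^{3/2}.
\]
We have $Y_{k_0}\le C'\|u_0\|/\rho_f$ with $C':=2^{4m}K_{k_0}^2B_0^{mk_0}$. The conclusion follows as for Theorem~\ref{thm:main}, with $M':=eC'$.
\end{proof}

%==============================================================
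\section{Lower Bounds: Proof of Theorem~\ref{thm:limits}}\label{sec:limits}
%==============================================================

\subsection{Blow-up before the input arrives}

Here $F[u](x)=\Phi(\int_0^xu)$ with $\Phi(s):=D_fs(1+s/\rho_f)$, and $F$ is defined on all of $L^2(0,1)$. Suppose a solution exists on $[0,\frac12]$. By \eqref{eq:mild}, $V(s,t):=u(s-t,t)$ is continuous on $\{0\le t\le\frac12,\ t\le s\le1\}$ and satisfies
\[
V(s,t)=u_0+\int_0^t\Phi\Bigl(\int_\tau^sV(\sigma,\tau)\,d\sigma\Bigr)d\tau .
\]
Since $\Phi(s)\ge D_fs$, Gronwall's inequality applied to the maximum over $s$ of the negative part of $V$ gives $V\ge0$. Hence $V\ge u_0$, and $V$ is nondecreasing in $t$.

Let $S(t):=\int_{1/2}^{1/2+t}V(s,t)\,ds$, and let $t<t'\le\frac12$. For $s\in(\frac12+t,\frac12+t')$ and $\tau\in(t,t')$, the argument of $\Phi$ above is at least $S(t)$. Therefore
\begin{equation}\label{eq:double}
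S(t')\ge S(t)+(t'-t)^2\Phi(S(t)).
\end{equation}
Put $N:=\lceil\mu/4-5\rceil$, $t_0:=\frac14$, and $t_{i+1}:=t_i+\mu^{-1}\min\{1,2^{(N-i)/2}\}$. Then $t_i<\frac14+(N+4)/\mu<\frac12$ for all $i$, and $S(t_0)\ge u_0/4\ge\rho_f2^{-N}$.

If $S(t_i)\ge\rho_f2^{i-N}$, then \eqref{eq:double} gives $S(t_{i+1})\ge2S(t_i)$. So $S(t_i)\to\infty$, contradicting the continuity of $V$. This proves (a).

\subsection{Uncertainty at amplitudes not yet visited}

By scaling $u$, assume $\rho_f=1$. Let $\gamma:=\min\{D_f,1\}$. Consider the plants
\[
F[u]=\phi\Bigl(\int_0^{1/2}|u|\Bigr)\one_{(1/2,1)},
\]
where $\phi$ is $1$-Lipschitz and $0\le\phi(s)\le\gamma s^2$. They satisfy Assumption~\ref{as:quad} with $f_1=0$.

For these plants $u(x,t)=y(x+t)$ when $x<\frac12$, so
\[
P(t):=\int_0^{1/2}|u(x,t)|\,dx=\int_t^{t+1/2}|y| .
\]
Since $\|u\|\le1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:holder}
|P(t)-P(t')|\le|t-t'|^{1/2}\quad\text{for }|t-t'|\le\tfrac12 .
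\end{equation}
By \eqref{eq:mild}, for $\tau\ge0$ and a.e.\ $t\in(\tau,\tau+\frac12)$,
\begin{equation}\label{eq:committed}
y(t+\tfrac12)=u(t-\tau+\tfrac12,\tau)+\int_\tau^t\phi(P(s))\,ds .
\end{equation}
The input after time $\tau$ does not appear in this formula.

Let $\lambda_0:=\min\{P(0),2^{-14}\gamma\}$ and $\lambda_{j+1}:=\lambda_j^7$. Starting from $\phi_0=0$, we construct admissible functions $\phi_j$ that vanish on $[0,\lambda_j]$ and whose trajectories satisfy $P\ge\lambda_j$ on $[0,j/2]$.

\emph{Step 1: two candidates.} Given $\phi_j$, write $\lambda:=\lambda_j$ and $\tau:=j/2$, and let
\[
\psi(s):=\gamma\lambda\bigl(\lambda/4-|s-\lambda/2|\bigr)_+ .
\]
This function is $1$-Lipschitz, supported in $[\lambda/4,3\lambda/4]$, and at most $\gamma s^2$. So $\phi_j+\psi$ is admissible. Mark the trajectories of $\phi_j$ and $\phi_j+\psi$ by superscripts $0$ and $1$. By causality they agree on $[0,\tau]$.

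For $t\in[\tau,\tau+\frac12]$, put
\[
G(t):=(y^1-y^0)(t+\tfrac12),\qquad\bar G(t):=\sup_{[\tau,t]}|G|,\qquad\Psi(t):=\int_\tau^t\psi(P^1(s))\,ds .
\]
By \eqref{eq:committed}, $G$ has a continuous representative. We have $|P^1-P^0|\le\frac12\bar G$, and then \eqref{eq:committed} gives $|G-\Psi|\le\frac14\bar G$. Since $\Psi$ is nondecreasing, $\bar G\le\frac43\Psi$. Using also $\Psi\le\lambda^2/8$, we obtain
\begin{equation}\label{eq:separate}
G\ge\tfrac23\Psi,\qquad|P^1-P^0|\le\lambda/16 .
\end{equation}

\emph{Step 2: one candidate stays above $\lambda^7$.} Suppose instead that $P^i(t_i)<\lambda^7$ at times $t_i\in(\tau,\tau+\frac12]$, for both $i=0$ and $i=1$. Let $t_*:=\min\{t_0,t_1\}$. By \eqref{eq:separate}, $P^1(t_*)\le\lambda/8$, whereas $P^1(\tau)\ge\lambda$. So $P^1(s_*)=\lambda/2$ for some $s_*\in(\tau,t_*)$.

Put $h:=\lambda^2/64$. By \eqref{eq:holder}, $t_*-s_*\ge9h$, and $\psi(P^1)\ge\gamma\lambda^2/8$ on $[s_*,s_*+h]$. Hence $\Psi\ge\gamma\lambda^2h/8$ on $[s_*+h,t_*]$, and \eqref{eq:separate} gives
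\[
\int_\tau^{t_*}G\ge\tfrac23\gamma\lambda^2h^2=\frac{\gamma\lambda^6}{6144}>2\lambda^7 .
\]
But $[\tau+\frac12,t_*+\frac12]\subset[t_i,t_i+\frac12]$ for both $i$. The integral is therefore at most $P^0(t_0)+P^1(t_1)<2\lambda^7$, a contradiction. Let $\phi_{j+1}$ be a candidate for which $P\ge\lambda^7$ on $[\tau,\tau+\frac12]$. It vanishes on $[0,\lambda_{j+1}]$.

\emph{Step 3: the limit plant.} The added bumps have disjoint supports, so $\phi:=\lim_j\phi_j$ is admissible and equals $\phi_j$ on $[\lambda_j,\infty)$. By causality, its trajectory agrees with that of $\phi_j$ on $[0,j/2]$. Thus
\[
\|u(\cdot,t)\|\ge P(t)\ge\lambda_0^{7^{\lceil2t\rceil}} .
\]
This proves (b) with $C=7\ln(1/\lambda_0)$. \qed

%==============================================================
\section{Conclusions}\label{sec:conclusions}
%==============================================================

A hyperbolic PDE with an unknown, factorially bounded Volterra series can be stabilized locally from one boundary measurement, with no initial model and with a decay bound uniform over the class. The probe need not identify the plant. It need only make the model accurate on the signal that is about to be cancelled, and Lemma~\ref{lem:probe} shows that the tapered autocorrelation of the output does this.

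We have not optimized the cycle length, the order $3/2$, or the exponent $m_0$, so the guaranteed radius is numerically conservative. The plants in Theorem~\ref{thm:limits}(b) satisfy Assumption~\ref{as:quad} but are in general not Volterra series. We leave open whether Assumption~\ref{as:series}, with exact measurements, allows faster than doubly exponential decay.

\end{document}
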